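\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}

\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Bel}{\mathit{Bel}}
\newcommand{\ov}[1]{\overline{#1}}

\title{Aggregating Credences into Beliefs:\\
A Short Proof of the Agenda Condition for Oligarchy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A binarizing aggregator turns the credences of $n$ individuals into a set of
collective beliefs. For finite agendas of contingent issues and $n\geq3$, Wang
and Kim showed that universal domain, independence, preservation of unanimous
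credences $0$ and $1$, and deductive closure leave only the oligarchies exactly
when the agenda is path-connected and even-negatable. We give a short,
self-contained proof. Necessity comes from a single kind of rule that consults
two individuals, and sufficiency from adding up tolerated degrees of doubt. For
the same agendas and every $n\geq2$, we prove that (1) the oligarchy
characterization holds; (2) with anonymity added, only the trivial rule remains
exactly when the agenda is negation-connected and, if $n$ is odd, each of its
components is even-negatable; and (3) universal domain, independence, certainty
preservation, consistency and completeness are incompatible exactly when the
agenda is blocked. The condition for odd $n$ in (2) corrects the statement in
Wang and Kim's extended abstract.
\end{abstract}

\section{Introduction}

A group often has to take a definite stand on questions about which its members
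have only degrees of belief. The members of a panel may report probabilities,
while the panel must issue a list of findings. It is natural to ask that each
finding depend only on the probabilities reported for it, and that the list
contain its own logical consequences. Wang \cite{Wang} showed that, when the
issues form a non-trivial algebra and unanimous credences $0$ and $1$ are
respected, these demands force an oligarchy: the group believes just what all
members of some fixed subgroup are certain of.

How much logical structure such a conclusion needs is the subject of the
agenda-theoretic approach, developed for judgment aggregation in
\cite{DL08,DH10a,DH10b,NP10} and for belief binarization in \cite{DL18,DL21}.
Wang and Kim \cite{WK} carried this approach over to the aggregation of
credences into beliefs. Their main theorem says that, for at least three
individuals, the oligarchy result holds precisely on the path-connected and
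even-negatable agendas. For sufficiency, they establish two closure properties
and then invoke the proof in \cite{Wang}. For necessity, they extend
counterexamples from judgment aggregation to credences, and they single out the
extension for agendas that are not even-negatable as particularly difficult.

In this paper we avoid that extension. On an agenda that is not even-negatable,
the following rule is already a counterexample: \emph{believe an issue when the
first individual is certain that it is true and the second is certain one way or
the other}. Its deductive closure is almost immediate, and a rule of the same
form handles agendas that are not path-connected. For sufficiency we work with
doubts, that is, with one minus the credences. The doubts that the group
tolerates can be decreased and added, so a member who is allowed a little doubt
is allowed any amount. This replaces the appeal to \cite{Wang}.

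For finite agendas of contingent issues and $n\geq2$ individuals, we obtain
(1) the main theorem of \cite{WK}, now including $n=2$; (2) the agenda condition
for the triviality result, which is the one stated in \cite{WK} when $n$ is even
but needs a further clause when $n$ is odd; and (3) the agenda condition for the
impossibility result, as stated in \cite{WK}. No result from the literature is
used without proof, and known ideas are credited where they occur. The proof of
(1) is complete at the end of Section~\ref{sec:oli}. Our comparisons and our
correction concern the extended abstract \cite{WK}, which outlines its proofs
and defers the details to a full version that we have not consulted.

\section{Binarizing Belief Aggregation and Tolerated Doubt}

We first fix the framework, which is that of \cite{WK}. Let $W$ be a finite set
of worlds. An \emph{agenda} $\A$ is a non-empty set of subsets of $W$, called
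\emph{issues}, that is closed under the complement $A\mapsto\ov A$. As in the
three theorems of \cite{WK}, all issues are contingent: $\emptyset,W\notin\A$. A
set $\X\subseteq\A$ is \emph{consistent} if $\bigcap\X\neq\emptyset$, and it
\emph{entails} $A$ if $\bigcap\X\subseteq A$, where $\bigcap\emptyset=W$. It is
\emph{deductively closed} if it contains every issue that it entails, and
\emph{complete} if it contains $A$ or $\ov A$ for every issue $A$.

The individuals are $N=\{1,\dots,n\}$, with $n\geq2$. A \emph{profile}
$\vec P=(P_1,\dots,P_n)$ assigns to each of them the restriction to $\A$ of a
probability distribution on $W$, and $\vec P(A)=(P_1(A),\dots,P_n(A))$. We
compare vectors coordinatewise, and write $\vec0$ and $\vec1$ for the constant
vectors and $e_i$ for the $i$th unit vector. A \emph{binarizing aggregator} (BA)
$F$ maps profiles to sets $F(\vec P)\subseteq\A$ of \emph{accepted} issues. The
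requirements on $F$ are these.

\begin{itemize}
\item Universal Domain (UD): $F$ is defined on all profiles.
\item Collective Deductive Closure (CDC), Consistency (CCS), Completeness (CCP):
every $F(\vec P)$ is, respectively, deductively closed, consistent, complete.
\item Certainty Preservation (CP): $A$ is accepted whenever $\vec P(A)=\vec1$.
\item Zero Preservation (ZP): $A$ is not accepted whenever $\vec P(A)=\vec0$.
\item Independence (IND): for each $A$, its acceptance depends only on
$\vec P(A)$.
\item Anonymity (AN): permuting the individuals does not change $F(\vec P)$.
\end{itemize}

The \emph{oligarchy} of a non-empty set $M\subseteq N$ accepts $A$ iff
$P_i(A)=1$ for all $i\in M$. The \emph{trivial rule} is the oligarchy of $N$.
Every oligarchy satisfies UD, ZP, CP, IND and CDC, because an issue entailed by
issues of probability $1$ has probability $1$. The trivial rule also satisfies
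AN.

The \emph{doubt} in $A$ at a given profile is the vector $d(A)=\vec1-\vec P(A)$.
Since $A$ is contingent, $d(A)$ can be any vector in $[0,1]^n$. A BA with UD and
IND is therefore described by its sets $T_A\subseteq[0,1]^n$ of \emph{tolerated
doubts}:
\[
A\in F(\vec P)\iff d(A)\in T_A .
\]
CP says that $\vec0\in T_A$, and ZP says that $\vec1\notin T_A$.

Following \cite{NP10}, we call a minimally inconsistent subset of $\A$
\emph{critical}. A critical set has at least two members. Each pair
$\{A,\ov A\}$ is critical, and no other critical set includes such a pair. A
world \emph{violates} $A$ if it lies outside $A$. If $\Y$ is critical and
$A\in\Y$, then by minimality there is a \emph{witness} $w_A$, a world that
violates $A$ and no other member of $\Y$. The following standard test lets us
check deductive closure one critical set at a time.

\begin{lemma}[Closure Test]\label{lem:test}
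Every deductively closed set $\Bel\subseteq\A$ satisfies
\begin{equation}\label{eq:test}
\Y\setminus\{B\}\subseteq\Bel\ \Longrightarrow\ \ov B\in\Bel
\qquad\text{for all critical $\Y$ and all $B\in\Y$.}\tag{$*$}
\end{equation}
Conversely, if $\Bel$ satisfies \eqref{eq:test} and includes no complementary
pair, then it is consistent and deductively closed.
\end{lemma}

\begin{proof}
The first claim holds because $\Y\setminus\{B\}$ entails $\ov B$. For the
converse, if $\Bel$ included a critical set $\Y$, it would contain both $B$ and
$\ov B$ for $B\in\Y$. So $\Bel$ is consistent. If it entails $A$, then
$\Bel\cup\{\ov A\}$ includes a critical set, which must contain $\ov A$, and
\eqref{eq:test} gives $A\in\Bel$.
\end{proof}

\section{The Agenda Condition for the Oligarchy Result}\label{sec:oli}

In this section we prove the main theorem. It involves two conditions that are
familiar from judgment aggregation.

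\begin{definition}[Path-connected and Even-negatable Agenda]
(1) Write $A\vDash^*B$ if some $\X\subseteq\A$ is consistent with $A$ and
consistent with $\ov B$, while $\X\cup\{A\}$ entails $B$. Let $\vDash^{**}$ be
the transitive closure of $\vDash^*$. The agenda is \emph{path-connected} if
$A\vDash^{**}B$ for all $A,B\in\A$.

(2) For $\Z\subseteq\Y$, let
$\Y_{\neg\Z}=(\Y\setminus\Z)\cup\{\ov A\mid A\in\Z\}$. The agenda is
\emph{even-negatable} if $\Y_{\neg\Z}$ is consistent for some critical $\Y$ and
some $\Z\subseteq\Y$ of even size.
\end{definition}

Both conditions can be read off the critical sets. First,
\begin{equation}\label{eq:edge}
A\vDash^*\ov B\iff\text{$A$ and $B$ are distinct members of some critical set.}
\end{equation}
Indeed, if $\X\cup\{A,B\}$ is inconsistent but $\X\cup\{A\}$ and $\X\cup\{B\}$
are consistent, then $A\neq B$ and any critical subset contains both.
Conversely, given a critical $\Y$, take $\X=\Y\setminus\{A,B\}$. In particular,
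$\vDash^*$ is reflexive, and $A\vDash^*B$ implies $\ov B\vDash^*\ov A$.

Second, a world lies in all members of $\Y_{\neg\Z}$ iff the members of $\Y$ that
it violates are exactly those in $\Z$. So an agenda fails to be even-negatable
iff
\begin{equation}\label{eq:odd}
\text{every world violates an odd number of members of every critical set.}
\end{equation}

Two lemmas prepare the sufficiency half of the theorem. The first is the known
reduction from even sets to pairs (see \cite{DH10a} and \cite[Lemmas 3(1) and
4(2)]{WK}).

\begin{lemma}[Negating Pairs]\label{lem:pair}
Suppose that no world violates exactly two members of any critical set. Then
$\Y_{\neg\Z}$ is critical whenever $\Y$ is critical and $\Z\subseteq\Y$ has even
size. In particular, $\A$ is not even-negatable.
\end{lemma}

\begin{proof}
The claim is obvious if $\Y$ is a complementary pair. Otherwise we can negate
the members of $\Z$ two at a time, so let $\Z=\{A,B\}$. By hypothesis
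$\Y_{\neg\Z}$ is inconsistent, and so includes a critical set $\Y'$. The
witnesses $w_B$ and $w_A$ for $\Y$ show that $\Y'$ contains $\ov A$ and $\ov B$.
By hypothesis again, negating these two members of $\Y'$ gives an inconsistent
set. This set is a subset of $\Y$, hence equals $\Y$. Thus $\Y'=\Y_{\neg\Z}$.
\end{proof}

The second lemma contains everything that we need from deductive closure. Its
three parts correspond to the contagion lemma and to Facts 1 and 2 of \cite{WK}.

\begin{lemma}[Transfer of Doubt]\label{lem:transfer}
Let $F$ satisfy UD, CP, IND and CDC. Let $A,B$ be distinct members of a critical
set $\Y$, let $x\in T_A$, and let $y\in[0,1]^n$.
\begin{enumerate}
\item[(1)] $x\in T_{\ov B}$.
\item[(2)] If some world $t$ violates exactly $A$ and $B$ in $\Y$, and $y\leq x$,
then $y\in T_{\ov B}$.
\item[(3)] If $C$ is a third member of $\Y$, $y\in T_C$ and $x+y\leq\vec1$, then
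$x+y\in T_{\ov B}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each row below defines a profile: individual $i$ gives each listed world the
$i$th coordinate of the vector beneath it.
\[
\begin{array}{c||c|c|c|c||c|c|c}
 & w_A & w_C & t & w_B & d(A) & d(C) & d(\ov B)\\ \hline\hline
(1) & x & & & \vec1-x & x & & x\\
(2) & y & & x-y & \vec1-x & x & & y\\
(3) & x & y & & \vec1-x-y & x & y & x+y
\end{array}
\]
Members of $\Y\setminus\{B\}$ whose doubt is not displayed have doubt $\vec0$.
So in each row all of $\Y\setminus\{B\}$ is accepted, and by \eqref{eq:test} so
is $\ov B$.
\end{proof}

We can now prove the characterization, which is Theorem 1 of \cite{WK} with
$n\geq3$ weakened to $n\geq2$.

\begin{theorem}[Agenda Condition for the Oligarchy Result]\label{thm:oli}
Let $n\geq2$. The agenda $\A$ is path-connected and even-negatable iff every BA
on $\A$ satisfying UD, ZP, CP, IND and CDC is an oligarchy.
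\end{theorem}

\begin{proof}
\emph{Sufficiency.} By \eqref{eq:edge} and Lemma~\ref{lem:transfer}(1),
$A\vDash^*B$ implies $T_A\subseteq T_B$. By path-connectedness, all the sets
$T_A$ are one set $T$. Some critical set has at least three members, since
otherwise $A\vDash^*B$ would imply $A\subseteq B$, and $A\vDash^{**}\ov A$ would
give $A=\emptyset$. So by Lemma~\ref{lem:transfer}(3), $T$ is \emph{additive}:
if $x,y\in T$ and $x+y\leq\vec1$, then $x+y\in T$. By even-negatability and
Lemmas \ref{lem:pair} and \ref{lem:transfer}(2), $T$ is also closed downwards in
$[0,1]^n$.

Let $M=\{i\in N\mid x_i=0\text{ for all }x\in T\}$, and let $z\in[0,1]^n$ vanish
on $M$. For a large enough integer $k$, each vector $(z_i/k)e_i$ lies below some
member of $T$, and hence belongs to $T$. Adding $k$ copies of each gives
$z\in T$. Thus $T$ consists exactly of the vectors that vanish on $M$. By ZP,
$M\neq\emptyset$, and $F$ is the oligarchy of $M$.

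\medskip
\emph{Necessity.} Given sets $D_A\subseteq[0,1]$ that contain $1$, consider the
rule
\[
F(\vec P)=\{A\in\A\mid P_1(A)=1\text{ and }P_2(A)\in D_A\}.
\]
It satisfies UD, ZP, CP and IND, and never accepts a complementary pair. It is
an oligarchy only if all $D_A$ equal $\{1\}$ or all equal $[0,1]$, as one sees by
varying $P_2(A)$ while everyone else is certain of $A$. If $\Y$ is critical and
all of $\Y\setminus\{B\}$ is accepted, then $P_1(\ov B)=1$. So by
Lemma~\ref{lem:test}, CDC follows once we show that $P_2(\ov B)\in D_{\ov B}$ in
this situation.

If $\A$ is not even-negatable, take $D_A=\{0,1\}$ for all $A$. The worlds to
which individual $2$ gives positive probability agree on every member of
$\Y\setminus\{B\}$. By \eqref{eq:odd} they agree on $B$ as well, so
$P_2(\ov B)\in\{0,1\}$.

If $\A$ is not path-connected, choose $C$ such that
$\U=\{A\mid C\vDash^{**}A\}$ is not all of $\A$, and note that $C\in\U$. Take
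$D_A=[0,1]$ for $A\in\U$ and $D_A=\{1\}$ otherwise. If $\Y\setminus\{B\}$ meets
$\U$, then $\ov B\in\U$ by \eqref{eq:edge}, and there is nothing to check. If it
does not, individual $2$ is certain of all its members, so $P_2(\ov B)=1$.
\end{proof}

The rule for agendas that are not path-connected adapts a construction from
judgment aggregation \cite{DL08,DH10a}. The rule with $D_A=\{0,1\}$ is where we
depart from that literature's standard counterexample, the parity rule of three
voters \cite{DH10a}. If every individual must answer yes or no, our rule is
merely a dictatorship. With credences, individual $2$ can be undecided, and this
alone takes the rule outside the oligarchies. The rule has an evident analogue
in the model with abstentions of \cite{DH10b}, for which we claim no novelty.
The last step of the sufficiency proof is the usual Archimedean argument for
describing the ideals of the MV-algebra $[0,1]^n$.

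\section{The Agenda Condition for the Triviality Result}\label{sec:triv}

We next add anonymity. The relevant condition comes from belief binarization
\cite{DL21}.

\begin{definition}[Negation-connected Agenda]
The agenda is \emph{negation-connected} if $A\vDash^{**}\ov A$ for all $A\in\A$.
\end{definition}

On such an agenda, $A\vDash^{**}B$ implies
$B\vDash^{**}\ov B\vDash^{**}\ov A\vDash^{**}A$. So $\vDash^{**}$ is an
equivalence relation, and we call its classes \emph{components}. Each component
is closed under complement, and by \eqref{eq:edge} each critical set lies within
one component. Hence each component is a path-connected agenda in its own right
(compare \cite[Proposition 1]{DL21}).

Theorem 2 of \cite{WK} states, with no restriction on the parity of $n$, that
negation-connectedness is necessary and sufficient for the trivial rule to be
the only BA satisfying UD, ZP, CP, IND, CDC and AN. Sufficiency fails for odd
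$n$.

\begin{example}\label{ex}
Let $\A$ consist of the six two-element subsets of $\{1,2,3,4\}$. Its critical
sets are the complementary pairs and the four triples of the form
$\{\{a,b\},\{a,c\},\{b,c\}\}$. So $\A$ is path-connected and satisfies
\eqref{eq:odd}. Let $n=3$, and accept $A$ iff
\[
\vec P(A)\in\{(1,1,1),\ (1,0,0),\ (0,1,0),\ (0,0,1)\}.
\]
This rule is non-trivial and satisfies UD, ZP, CP, IND and AN. It also satisfies
CDC, as the last paragraph of the proof of Theorem~\ref{thm:triv} shows.
\end{example}

The following lemma supplies the rule that we need on agendas that are not
negation-connected, and it will serve again in the next section. List the issues
as $A_1,\dots,A_m$, and let $\rho(B)$ be the sum of $2^j$ over all $j$ with
$A_j\vDash^{**}B$. Then $A\vDash^{**}B$ implies $\rho(A)\leq\rho(B)$, and
$\rho(A)=\rho(B)$ iff $A\vDash^{**}B$ and $B\vDash^{**}A$. Call $A$ a
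\emph{default} if $\rho(A)>\rho(\ov A)$. Choosing between $A$ and $\ov A$ by such
a ranking is the device used for 2-satisfiability in \cite{APT}. Rules with
defaults appear in \cite{NP10,DL21,WK}.

\begin{lemma}[Default Rule]\label{lem:default}
Let $F_0$ accept $A$ iff either $\vec P(A)=\vec1$, or $A$ is a default and
$\vec P(A)\neq\vec0$. On every agenda, $F_0$ satisfies UD, ZP, CP, IND, AN, CCS
and CDC.
\end{lemma}

\begin{proof}
The first five properties are clear, and we use Lemma~\ref{lem:test} for the
other two. If $A$ and $\ov A$ were both accepted, neither would have credence
vector $\vec0$, hence neither would have $\vec1$, and both would be defaults.
This is impossible.

If a critical set contains a default $A$, then by \eqref{eq:edge} every other
member $C$ satisfies
\[
\rho(C)\leq\rho(\ov A)<\rho(A)\leq\rho(\ov C),
\]
so $\ov C$ is a default and $C$ is not. Now let $\Y$ be critical, with all of
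$\Y\setminus\{B\}$ accepted. If $\Y\setminus\{B\}$ contains no default, everyone
is certain of all its members, and hence of $\ov B$. If it contains a default
$A$, then $\ov B$ is a default and everyone is certain of all members of
$\Y\setminus\{A,B\}$. So $\vec P(\ov B)\geq\vec P(A)\neq\vec0$. In both cases
$\ov B$ is accepted.
\end{proof}

The corrected characterization is as follows.

\begin{theorem}[Agenda Condition for the Triviality Result]\label{thm:triv}
Let $n\geq2$. The trivial rule is the only BA on $\A$ satisfying UD, ZP, CP,
IND, CDC and AN iff $\A$ is negation-connected and, in case $n$ is odd, every
component of $\A$ is even-negatable.
\end{theorem}

\begin{proof}
\emph{Sufficiency.} Fix a component $\C$, and run the sufficiency proof of
Theorem~\ref{thm:oli} on the critical sets within $\C$. The issues of $\C$ share
one additive set $T$, which by AN is invariant under permuting coordinates. We
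must show that $T=\{\vec0\}$. If $\C$ is even-negatable, $T$ consists of the
vectors that vanish on some non-empty $M$, and invariance gives $M=N$.

Otherwise $n$ is even. Take a critical $\Y\subseteq\C$ with distinct members
$A,B,C$. By Lemma~\ref{lem:pair} applied to $\C$, the set $\Y_{\neg\{A,B\}}$ is
critical, and its witness $t$ for $C$ violates exactly $A,B,C$ in $\Y$. Let
$p,q,r\geq\vec0$ with $p+q+r\leq\vec1$. Put weights $p,q,r$ on $w_A,w_C,t$, and
the remaining weight on $w_B$. Then $d(A)=p+r$, $d(C)=q+r$ and $d(\ov B)=p+q$,
so as in Lemma~\ref{lem:transfer},
\begin{equation}\label{eq:xor}
p+r\in T\ \text{ and }\ q+r\in T\ \Longrightarrow\ p+q\in T.
\end{equation}
Suppose that $\vec0\neq x\in T$. If $0<x_i<1$ for some $i$, apply \eqref{eq:xor}
with $p=q=e_i/(2k)$ and $r=x-p$, for a large integer $k$. This gives
$e_i/k\in T$. If instead $x\in\{0,1\}^n$, then by ZP there are $i,j$ with
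$x_i=1$ and $x_j=0$. Apply \eqref{eq:xor} with $p=e_i$, $q=e_j$ and $r=x-e_i$,
noting that $q+r$ is a permutation of $x$. This gives $e_i+e_j\in T$. In either
case invariance and additivity yield $\vec1\in T$, using in the second case that
$n$ is even. This contradicts ZP.

\medskip
\emph{Necessity.} If $\A$ is not negation-connected, then
$\rho(A)\neq\rho(\ov A)$ for some $A$. So there is a default, and the rule $F_0$
of Lemma~\ref{lem:default} is non-trivial.

Finally, let $\A$ be negation-connected, let $n$ be odd, and let $\C$ be a
component that is not even-negatable. For $A\in\C$, let $T_A$ consist of the
vectors in $\{0,1\}^n$ with an even number of ones. For $A\notin\C$, let
$T_A=\{\vec0\}$. This rule is non-trivial and satisfies UD, CP, IND and AN. As
$n$ is odd, it satisfies ZP and accepts no complementary pair. Condition
\eqref{eq:test} is clear for critical sets outside $\C$. If $\Y\subseteq\C$ is
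critical and all of $\Y\setminus\{B\}$ is accepted, then the worlds to which a
given individual assigns positive probability agree on $\Y\setminus\{B\}$. By
\eqref{eq:odd} for $\C$, the vector $d(\ov B)$ therefore lies in $\{0,1\}^n$ and
is the sum modulo $2$ of the vectors $d(A)$ with $A\in\Y\setminus\{B\}$. So it
has an even number of ones, and $\ov B$ is accepted. Lemma~\ref{lem:test} gives
CDC.
\end{proof}

The last rule is the parity rule of \cite{DH10a}, extended by suspending belief
on any issue about which someone is uncertain. When all of an odd number of
individuals take part, it is anonymous, and this is why the parity of $n$
matters.

\section{The Agenda Condition for the Impossibility Result}

The third characterization, Theorem 3 of \cite{WK}, needs no further lemma.

\begin{definition}[Blocked Agenda]
The agenda is \emph{blocked} if $A\vDash^{**}\ov A$ and $\ov A\vDash^{**}A$ for
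some $A\in\A$.
\end{definition}

Equivalently, there is a complementary pair neither of whose members is a
default.

\begin{theorem}[Agenda Condition for the Impossibility Result]\label{thm:imp}
Let $n\geq2$. The agenda $\A$ is blocked iff no BA on $\A$ satisfies UD, CP,
IND, CCP and CCS.
\end{theorem}

\begin{proof}
Let $A\vDash^{**}\ov A\vDash^{**}A$, and suppose that such a BA exists. A
complete and consistent set is deductively closed, so
Lemma~\ref{lem:transfer}(1) gives $T_A=T_{\ov A}$. When everyone has credence
$1/2$ in $A$, either both or neither of $A$ and $\ov A$ are accepted, contrary
to CCS and CCP.

If $\A$ is not blocked, every complementary pair contains a default $A$. The
rule $F_0$ accepts $A$ unless $\vec P(A)=\vec0$, in which case it accepts
$\ov A$. So $F_0$ satisfies CCP, and Lemma~\ref{lem:default} gives the other
requirements.
\end{proof}

\section{Discussion}

Table~\ref{tab} compares our proofs with those outlined in \cite{WK}. We have
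kept contagion, the reduction to pairs and the two closure properties, and have
proved them directly. The savings come from the steps listed in the table.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|p{4.2cm}||p{5cm}|p{5cm}|}
\hline
Step & In \cite{WK} & Here\\ \hline\hline
Counterexamples for Theorem~\ref{thm:oli} &
two different extensions of judgment aggregators, $n\geq3$ &
one form of rule, $n\geq2$\\ \hline
From the closure properties to an oligarchy &
the proof for algebras in \cite{Wang} &
a doubt is a sum of small doubts\\ \hline
Counterexamples for Theorems \ref{thm:triv} and \ref{thm:imp} &
two existence lemmas, drawing on \cite{NP10} &
one default rule, and the parity rule for the corrected case\\ \hline
\end{tabular}
\caption{Comparison of the Proofs}\label{tab}
\end{table}

The bound $n\geq2$ in Theorem~\ref{thm:oli} cannot be lowered. For a single
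individual and the agenda of Example~\ref{ex}, the argument following
\eqref{eq:xor} excludes every doubt strictly between $0$ and $1$, and ZP
excludes the doubt $1$. Only the oligarchy remains, although the agenda is not
even-negatable. Thus even-negatability is irrelevant on this agenda for one
individual, as the results on belief binarization in \cite{DL21} suggest, and it
becomes relevant as soon as there is a second individual who can be undecided.

Our arguments use the finiteness of $N$ when adding doubts, and they use
deductive closure whenever doubt is transferred from one issue to another. They
do not settle what happens for infinite groups, or when collective beliefs are
only required to be consistent, a question raised in \cite{WK}.

\end{document}
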